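\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\def\R{{\mathbb{R}}}
\def\C{{\mathbb{C}}}
\def\N{{\mathbb{N}}}
\def\Z{{\mathbb{Z}}}
\def\T{{\mathbb{T}}}
\def\z{{\mathbf{z}}}
\def\x{{\mathbf{x}}}
\def\w{{\mathbf{w}}}
\def\y{{\mathbf{y}}}
\def\e{{\mathbf{e}}}
\def\M{{\mathbf{M}}}
\def\al{{\boldsymbol{\alpha}}}
\def\be{{\boldsymbol{\beta}}}
\def\ga{{\boldsymbol{\gamma}}}

\title{The moment-HSOS hierarchy for polyphase code design\\ stalls until order $\sqrt{n}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
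\maketitle

\begin{abstract}
This paper studies the relaxation order at which the moment-HSOS hierarchy certifies that the sidelobe energy of a polyphase code of length $n$ is nonnegative. The energy is a sum of squares by definition, so the usual moment-SOS hierarchy does this at order two. We show that the moment-HSOS bound of order $r$ lies between $5-n^2/2$ and $-n^2/2+1000\,rn^{3/2}$. Hence all orders $r=o(\sqrt n)$ give the same negative bound to leading order, and a nonnegative bound requires moment matrices of size $\exp(\Omega(\sqrt n\log n))$. For codes with $q=o(\sqrt n)$ phases, we locate the first order with a nonnegative bound between $q-4$ and $q$. The proof rests on a general method for constructing pseudo-moments under unit-norm constraints, which also gives an explicit quartic that needs an order linear in $n$.
\end{abstract}

\section{Introduction}
The polyphase code design problem with the sidelobe energy as cost reads
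\begin{equation}\label{pcd}
E_{\min}\coloneqq\begin{cases}
\inf\limits_{\z\in\C^n} &E(\z,\overline{\z})\coloneqq\sum_{j=1}^{n-2}|A(j)|^2\\
\,\,\,\mathrm{s.t.}&|z_a|^2=1,\quad a=1,\ldots,n,
\end{cases}\tag{PCD}
\end{equation}
where $A(j)\coloneqq\sum_{a=1}^{n-j}z_a\overline{z}_{a+j}$ is the aperiodic autocorrelation at lag $j$. It comes from radar waveform design \cite{deng}, and it is equivalent to Littlewood's problem on the $L^4$ norm of polynomials with unimodular coefficients. The Chu sequences have energy $(1/\pi+o(1))n^{3/2}$ \cite[Theorem 1]{schmidt}, so $0\le E_{\min}=O(n^{3/2})$.

Lower bounds on $E_{\min}$ can be computed either with the moment-sum-of-squares (moment-SOS) hierarchy \cite{las} in $2n$ real variables, or with the moment-Hermitian-sum-of-squares (moment-HSOS) hierarchy \cite{jm}, which uses only squared moduli of holomorphic polynomials. The latter has smaller matrices, and it converges for \eqref{pcd} by a theorem of D'Angelo and Putinar \cite{dp}. Wang and Magron \cite{wm} showed that it can be run with real matrices at no loss when the data are real, and they took \eqref{pcd} as their application. In \cite[Section 6]{wm}, the relaxation of order five is numerically exact for $4\le n\le10$ and nearly exact for $n=11$, whereas the moment-SOS relaxation of the same order exhausts the memory from $n=7$ on. For $n=12$, however, the reported lower bound is $-0.7769$.

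A negative lower bound on a sum of squares carries no information. This leads to the following question: \emph{does some fixed, or slowly growing, order of the moment-HSOS hierarchy certify $E\ge0$, and if not, what bound do such orders give?} That the moment-HSOS bound can be weaker than the moment-SOS bound is well known \cite{jm}; see \cite[Example 3.4]{wang} for a square in two variables whose second-order bound is negative. Degree lower bounds growing with the number of variables are also known, for instance for knapsack \cite{grig}, max-cut \cite{laurent} and planted clique \cite{barak}. But the functionals constructed in those three works are nonnegative on all real squares of low degree, so they cannot tell the two hierarchies apart. To the best of our knowledge, no lower bound on the order needed for \eqref{pcd} has been proved.

In this paper, we answer the question. Writing $\eta_r$ for the bound of order $r$, we prove (Theorem \ref{thm:main}) that
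\begin{equation*}
5-\frac{n^2}{2}=\eta_2\le\eta_r\le-\frac{n^2}{2}+1000\,rn^{3/2}.
\end{equation*}
Thus (1) the hierarchy makes {\bf no progress} to leading order as long as $r=o(\sqrt n)$, and (2) it needs matrices of {\bf superpolynomial size} to match the second-order moment-SOS relaxation. The same holds for the Welch bound on sets of codes (Corollary \ref{cor:welch}). For codes with $q=o(\sqrt n)$ phases, the result is {\bf sharp}: the bound rises from about $-n^2/2$ to a nonnegative value between the orders $q-5$ and $q$ (Corollary \ref{cor:q}). For unrestricted phases, the first order with a nonnegative bound lies between $\sqrt n/2000$ and $n-1$, and we do not close this gap.

The proof constructs pseudo-moments under which $P(t)=\sum_az_at^a$ has its usual size while $P(t)^2$ almost vanishes. Three ideas are borrowed. The relation $P(t)^2=0$ describes bosons that never meet, as in Laughlin states \cite{laughlin} and in the work of Feigin and Stoyanovsky \cite{fs}. Testing Hermitian positivity in Fock space goes back to Quillen \cite{quillen}. Defining pseudo-moments by a signed density of low degree is a standard device in SOS lower bounds \cite{barak,lrs}. The new ingredient is Theorem \ref{thm:transfer}, which enforces the $n$ unit-norm constraints exactly and reduces positive semidefiniteness of the moment matrix to a counting inequality.

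\section{Notation and preliminaries}
We assume $n\ge4$ throughout. Let $[n]\coloneqq\{1,\ldots,n\}$, $\N^n_r\coloneqq\{\al\in\N^n\mid|\al|\le r\}$, and let $\T^n$ be the feasible set of \eqref{pcd}. An HSOS is a sum of terms $|p|^2$ with $p\in\C[\z]$.

Let $f=\sum f_{\be,\ga}\z^{\be}\overline{\z}^{\ga}$ be a formal power series that is self-conjugate, i.e., $f_{\ga,\be}=\overline{f}_{\be,\ga}$. We write $f\succeq_r0$ if the matrix $(f_{\be,\ga})_{\be,\ga\in\N^n_r}$ is positive semidefinite (PSD). Equivalently, the truncation of $f$ to $|\be|,|\ga|\le r$ is an HSOS. We write $f\succeq g$ if $f-g\succeq_r0$ for all $r$. Products and truncations of HSOS are HSOS, and the truncation of $fg$ depends only on the truncations of $f$ and $g$. Therefore
\begin{equation}\label{eq:prod}
f\succeq_r0,\ g\succeq0\quad\Longrightarrow\quad fg\succeq_r0.
\end{equation}
We will also use that for $p_1,\ldots,p_m\in\C[\z]$,
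\begin{equation}\label{eq:cs}
|p_1+\cdots+p_m|^2\preceq m\left(|p_1|^2+\cdots+|p_m|^2\right),
\end{equation}
the difference being $\sum_{i<j}|p_i-p_j|^2$.

\subsection{The real moment-HSOS hierarchy}
For a sequence $\y=(y_{\be,\ga})_{\be,\ga\in\N^n_r}$, put $L_{\y}(f)\coloneqq\sum f_{\be,\ga}y_{\be,\ga}$, and let $\M_r(\y)$ be the matrix with entries $y_{\be,\ga}$. Let $f$ be a self-conjugate polynomial with real coefficients, of degree at most $r$ in each of $\z$ and $\overline{\z}$. The relaxation of order $r$ for minimizing $f$ over $\T^n$ is
\begin{equation}\label{mom}
\eta_r(f)\coloneqq\begin{cases}
\inf\limits_{\y\subseteq\R}&L_{\y}(f)\\
\,\,\mathrm{s.t.}&\M_r(\y)\succeq0,\quad y_{\mathbf{0},\mathbf{0}}=1,\\
&y_{\be+\e_a,\ga+\e_a}=y_{\be,\ga},\quad a\in[n],\ \be,\ga\in\N^n_{r-1},
\end{cases}\tag{Mom-$r$}
\end{equation}
and we abbreviate $\eta_r\coloneqq\eta_r(E)$. Allowing complex $\y$ does not change the value \cite[Theorem 3.3]{wm}, and the value of the dual HSOS program is at most $\eta_r(f)$ by weak duality.

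The equality constraints say that $y_{\be,\ga}$ depends only on $\be-\ga$. So for feasible $\y$, the number $L_{\y}(f)$ depends only on the restriction of $f$ to $\T^n$. Moreover, $\|p\|_{\y}\coloneqq L_{\y}(|p|^2)^{1/2}$ is a seminorm on the polynomials $p\in\C[\z]$ of degree at most $r$, and every monomial has seminorm one.

\subsection{The orders $2$ and $n-1$}
Let $P(t)\coloneqq\sum_{a=1}^nz_at^a$ and write $P(t)^2=\sum_{s=2}^{2n}c_s(\z)t^s$. Applying Parseval's identity to $P^2$ and to $|P|^2$ on the circle $|t|=1$ gives $\sum_s|c_s|^2=n^2+2\sum_{j=1}^{n-1}|A(j)|^2$ on $\T^n$. Since $|A(n-1)|=1$, we obtain
\begin{equation}\label{eq:energy}
E=\frac12\sum_{s=2}^{2n}|c_s|^2-\frac{n^2}{2}-1\quad\text{on }\T^n.
\end{equation}

\begin{proposition}\label{prop:ends}
One has $\eta_2=5-n^2/2$ and $\eta_{n-1}\ge0$.
\end{proposition}
\begin{proof}
For feasible $\y$, the polynomials $c_2=z_1^2$, $c_3=2z_1z_2$ and $c_4=2z_1z_3+z_2^2$ have seminorms $1$, $2$ and at least $1$. The same is true of $c_{2n},c_{2n-1},c_{2n-2}$. Thus $\sum_s\|c_s\|_{\y}^2\ge12$, and \eqref{eq:energy} gives $\eta_2\ge5-n^2/2$.

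For $5\le s\le2n-3$, the polynomial $c_s$ has at least two coefficients equal to $2$ and at most one other nonzero coefficient, which equals $1$. These are the side lengths of a closed, possibly degenerate, planar polygon. So we can assign unit vectors in $\R^2$ to the monomials of $c_s$ in such a way that $c_s$ is sent to zero. For $s=4$ and $s=2n-2$ we assign opposite unit vectors to the two monomials, and for the remaining $s$ any unit vector. We take mutually orthogonal planes for different $s$, and further orthonormal vectors for $1,z_1,\ldots,z_n$. Let $\M_2(\y)$ be the Gram matrix. Distinct monomials of $c_s$ share no variable, so their exponent difference occurs only once in $\M_2(\y)$. Hence $\y$ is feasible, and $\sum_s\|c_s\|^2_{\y}=12$.

Finally, $z_{j+1}\cdots z_nA(j)$ agrees on $\T^n$ with a polynomial in $\C[\z]$ of degree $n-j$. So $L_{\y}(|A(j)|^2)\ge0$ whenever $r\ge n-j$.
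\end{proof}

\section{Constructing pseudo-moments under unit-norm constraints}
Call a monomial \emph{reduced} if it is not divisible by any $|z_a|^2$. For a polynomial $f$, let $f^{\circ}$ be obtained from $f$ by \emph{deleting} all monomials that are not reduced. Put $N\coloneqq|z_1|^2+\cdots+|z_n|^2$. We begin with a sufficient condition for feasibility in which the positivity requirement is invariant under unitary changes of variables.

\begin{lemma}\label{lem:fock}
Let $\rho=\rho^{\circ}$ be a self-conjugate polynomial with real coefficients and constant term $1$, and define $\y$ by
\begin{equation}\label{eq:gen}
\sum_{\be,\ga}y_{\be,\ga}\z^{\be}\overline{\z}^{\ga}=\rho\prod_{a=1}^n\frac{1}{1-|z_a|^2}.
\end{equation}
If $\rho\,e^{N}\succeq_r0$, then $\y$ is feasible for \eqref{mom}.
\end{lemma}
\begin{proof}
Every monomial is, in a unique way, a reduced monomial times a monomial in $|z_1|^2,\ldots,|z_n|^2$. Hence
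\begin{equation}\label{eq:y}
y_{\be,\ga}=\rho_{(\be-\ga)_+,(\ga-\be)_+},
\end{equation}
where $(\cdot)_+$ is the entrywise positive part. This gives all equality constraints. Next, the series $e^{-u}/(1-u)=\sum_ju^j\sum_{i\le j}(-1)^i/i!$ has nonnegative coefficients, and so $\prod_ae^{-|z_a|^2}/(1-|z_a|^2)\succeq0$. Multiplying this product by $\rho\,e^N$ yields \eqref{eq:gen}. Thus $\M_r(\y)\succeq0$ by \eqref{eq:prod}.
\end{proof}

We now pass to Fourier coordinates. Let $\omega\coloneqq e^{2\pi\mathbf{i}/n}$, and for $k\in\Z_n\coloneqq\Z/n\Z$ let
\begin{equation*}
w_k\coloneqq\frac{1}{\sqrt n}\sum_{a=1}^n\omega^{ka}z_a,\qquad x_k\coloneqq|w_k|^2.
\end{equation*}
Then $N=\sum_kx_k$, and every $H\in\R[\x]$ is a self-conjugate polynomial in $\z,\overline{\z}$. We define $\Delta H\in\R[\x]$ by
\begin{equation*}
\Delta H\coloneqq H\left(x_0+\tfrac{N}{n},\ldots,x_{n-1}+\tfrac{N}{n}\right)-H(x_0,\ldots,x_{n-1}).
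\end{equation*}
The polynomial $H^{\circ}$, formed in the variables $\z$, is in general not a function of $\x$. The next lemma bounds its distance to $H$ by a function of $\x$.

\begin{lemma}\label{lem:reduce}
If $H\in\R[\x]$ has nonnegative coefficients and degree at most $d$, then
\begin{equation*}
\pm(H-H^{\circ})\preceq(d+1)^d\,\Delta H.
\end{equation*}
\end{lemma}
\begin{proof}
By linearity we may assume $H=|p|^2$ with $p=w_{k_1}\cdots w_{k_m}$ and $m\le d$. For $J\subseteq[n]$, let $p_J$ be the sum of the terms of $p$ that are divisible by $\prod_{a\in J}z_a$. Inclusion-exclusion gives $H^{\circ}=\sum_J(-1)^{|J|}|p_J|^2$. As $p_{\emptyset}=p$, it follows that
\begin{equation}\label{eq:ie}
\pm(H-H^{\circ})\preceq\sum_{J\ne\emptyset}|p_J|^2.
\end{equation}
For $I\subseteq[m]$ and a map $\phi:I\to[n]$, put
\begin{equation*}
t_{I,\phi}\coloneqq\prod_{i\in I}\left(-\frac{\omega^{k_i\phi(i)}}{\sqrt n}z_{\phi(i)}\right)\prod_{i\in[m]\setminus I}w_{k_i}.
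\end{equation*}
Setting $z_a=0$ for all $a$ in a set $K$ replaces $w_k$ by $w_k-n^{-1/2}\sum_{a\in K}\omega^{ka}z_a$, and so it replaces $p$ by the sum of all $t_{I,\phi}$ with $\phi(I)\subseteq K$. A second inclusion-exclusion gives
\begin{equation*}
p_J=\sum_{K\subseteq J}(-1)^{|K|}\sum_{(I,\phi):\,\phi(I)\subseteq K}t_{I,\phi}=(-1)^{|J|}\sum_{(I,\phi):\,\phi(I)=J}t_{I,\phi}.
\end{equation*}
The last sum is empty if $|J|>m$, and otherwise it has at most $(|J|+1)^m\le(d+1)^d$ terms. By \eqref{eq:cs}, the right-hand side of \eqref{eq:ie} is therefore dominated by $(d+1)^d$ times
\begin{equation*}
\sum_{I\ne\emptyset}\ \sum_{\phi:I\to[n]}|t_{I,\phi}|^2=\sum_{I\ne\emptyset}\left(\frac Nn\right)^{|I|}\prod_{i\in[m]\setminus I}x_{k_i}=\Delta H.\qedhere
\end{equation*}
\end{proof}

For $G=\sum_{\be}G_{\be}\x^{\be}\in\R[\x]$ and $\al\in\N^n$ (indexed by $\Z_n$), let
\begin{equation*}
G[\al]\coloneqq\sum_{\be\le\al}G_{\be}\frac{\al!}{(\al-\be)!}.
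\end{equation*}
Comparing coefficients shows
\begin{equation}\label{eq:diag}
G\,e^{N}=\sum_{\al\in\N^n}\frac{G[\al]}{\al!}\,|\w^{\al}|^2.
\end{equation}
It is convenient to view $\al$ as a configuration of $|\al|$ labelled particles, $\alpha_k$ of which sit at position $k$. Then $(x_{k_1}\cdots x_{k_m})[\al]$ counts the ordered $m$-tuples of distinct particles with positions $k_1,\ldots,k_m$. If $G$ has nonnegative coefficients, then $G[\al]$ is nondecreasing in $\al$, and so
\begin{equation}\label{eq:N}
(NG)[\al]=\sum_{k:\,\alpha_k\ge1}\alpha_k\,G[\al-\e_k]\le|\al|\,G[\al].
\end{equation}

\begin{theorem}\label{thm:transfer}
Let $H\in\R[\x]$ have degree at most $d$ and constant term $1$, and be invariant under the substitution $(x_k)_k\mapsto(x_{-k})_k$. Let $H^+$ be obtained from $H$ by replacing each coefficient by its absolute value. Suppose that $\tau\ge0$ satisfies
\begin{equation}\label{eq:count}
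H[\al]+\tau\ge(d+1)^d\,(\Delta H^+)[\al]\quad\text{for all }\al\in\N^n_r.
\end{equation}
Then the sequence $\y$ defined by \eqref{eq:y} with $\rho=(H^{\circ}+\tau)/(1+\tau)$ is feasible for \eqref{mom}.
\end{theorem}
\begin{proof}
Conjugating the coefficients of $x_k\in\C[\z,\overline{\z}]$ gives $x_{-k}$, so $\rho$ has real coefficients. Lemma \ref{lem:reduce}, applied to each monomial of $H$, yields
\begin{equation*}
H^{\circ}+\tau\succeq G\coloneqq H+\tau-(d+1)^d\Delta H^+.
\end{equation*}
By \eqref{eq:diag} and \eqref{eq:count}, we have $G\,e^N\succeq_r0$. Hence $\rho\,e^N\succeq_r0$ by \eqref{eq:prod}, and Lemma \ref{lem:fock} applies.
\end{proof}

\section{Bounding the hierarchy for the sidelobe energy}
Fix an integer $\ell\ge1$ with $\Lambda\coloneqq2\ell+1\le n$. For $k,k'\in\Z_n$, write $k\sim k'$ if their cyclic distance is at most $\ell$; in particular $k\sim k$. Let
\begin{equation}\label{eq:H}
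B_k\coloneqq\sum_{k'\sim k}x_{k'},\qquad H_2\coloneqq\frac12\sum_kx_kB_k,\qquad H_3\coloneqq\sum_kx_kB_k^2,\qquad H\coloneqq1-H_2+H_3+H_2^2.
\end{equation}
The term $-H_2$ will make $P^2$ small, and the last two terms restore positivity.

\begin{proposition}\label{prop:count}
Let $r\ge2$ and suppose that $\varepsilon\coloneqq4375\,\Lambda r^2/n\le1$. Then $H$ satisfies the hypotheses of Theorem \ref{thm:transfer} with $d=4$ and $\tau=2\varepsilon$.
\end{proposition}
\begin{proof}
Only \eqref{eq:count} needs proof. Fix $\al\in\N^n_r$. Join two distinct particles by an edge if their positions are related by $\sim$, and let $C$ be the number of edges. Then $H_2[\al]=C$. Moreover, $H_3[\al]$ counts the ordered pairs of distinct edges with a common vertex, and $(H_2^2)[\al]$ counts the ordered pairs of disjoint edges. These two numbers add up to $C(C-1)$, so
\begin{equation}\label{eq:square}
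H[\al]=(1-C)^2.
\end{equation}

We turn to $H^+=1+H_2+H_3+H_2^2$. Adding $N/n$ to each $x_k$ adds $\Lambda N/n$ to each $B_k$. Using $\sum_kB_k=\Lambda N$, we find
\begin{align*}
\Delta H_2&=\frac{3\Lambda N^2}{2n},\qquad\qquad\Delta(H_2^2)=\frac{3\Lambda N^2}{n}H_2+\frac{9\Lambda^2N^4}{4n^2},\\
\Delta H_3&=\frac{4\Lambda N}{n}H_2+\frac Nn\sum_kB_k^2+\frac{4\Lambda^2N^3}{n^2}.
\end{align*}
Let $b_k$ be the number of particles in the window $\{k-\ell,\ldots,k+\ell\}$. Write $b_k=b_k'+b_k''$ according to the two arcs $\{k-\ell,\ldots,k-1\}$ and $\{k,\ldots,k+\ell\}$. Then
\begin{equation*}
(B_k^2)[\al]=b_k(b_k-1)\le4\binom{b_k'}{2}+4\binom{b_k''}{2}+b_k.
\end{equation*}
Any two particles in the same arc are joined, and each edge or particle lies in at most $\Lambda$ windows. Hence $\sum_k(B_k^2)[\al]\le\Lambda(4C+r)$.

Put $\kappa\coloneqq\Lambda r^2/n\le1$. Repeated use of \eqref{eq:N} gives
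\begin{align*}
(\Delta H_2)[\al]&\le\tfrac32\kappa,\qquad\qquad(\Delta(H_2^2))[\al]\le3\kappa C+\tfrac94\kappa,\\
(\Delta H_3)[\al]&\le\frac{8\kappa C}{r}+\kappa+\frac{4\kappa^2}{r}\le4\kappa C+3\kappa.
\end{align*}
Adding up, we get $(\Delta H^+)[\al]\le7\kappa(1+C)$, that is, $5^4(\Delta H^+)[\al]\le\varepsilon(1+C)$. Since $C$ is an integer, we have $(C-1)(C-2)\ge0$, or equivalently $1+C\le(1-C)^2+2$. With \eqref{eq:square} and $\varepsilon\le1$, we conclude that $\varepsilon(1+C)\le H[\al]+2\varepsilon$.
\end{proof}

Next we evaluate the resulting seminorm. Call $p\in\C[\z]$ a \emph{segment} if $p=\sum_{a\in I}z_az_{s-a}$ for an integer $s$ and a (possibly empty) interval of integers $I$ such that $1\le a<s-a\le n$ for all $a\in I$. Under the uniform measure on $\T^n$, the mean of $|p|^2$ is $|I|$, which can be as large as $n/2$.

\begin{proposition}\label{prop:segment}
For every $r\ge2$, there is a feasible point $\y$ of \eqref{mom} such that
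\begin{enumerate}
\item[(1)] $\|p\|_{\y}^2\le225\,r\sqrt n$ for every segment $p$;
\item[(2)] $y_{\be,\ga}=0$ unless $|\beta_a-\gamma_a|\le4$ for all $a\in[n]$.
\end{enumerate}
\end{proposition}
\begin{proof}
If $r>\sqrt n/400$, we take $\M_r(\y)$ to be the identity matrix, which gives $\|p\|_{\y}^2\le n/2<200\,r\sqrt n$. Otherwise, let $\ell\coloneqq\lfloor\sqrt n/(100r)\rfloor\ge4$. Then
\begin{equation}\label{eq:ell}
\frac n\ell\le125\,r\sqrt n,\qquad\Lambda\le\frac{9\ell}{4}\le\frac{9\sqrt n}{400\,r},\qquad\varepsilon\le\frac{99\,r}{\sqrt n}<1.
\end{equation}
Let $\y$ be the feasible point given by Proposition \ref{prop:count} and Theorem \ref{thm:transfer}. It satisfies (2) by \eqref{eq:y}, because $H$ has degree four in $\x$.

To prove (1), let $\Pi$ be the $n\times n$ matrix with entries $\Pi_{ac}=\frac1n\sum_{|m|\le\ell}\omega^{m(a-c)}$. This is the orthogonal projection onto the frequencies $|m|\le\ell$. Expanding $H_2=\frac12\sum_k\sum_{|m|\le\ell}x_{k+m}x_k$ and summing over $k$, we obtain
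\begin{equation*}
H_2=\frac12\sum_{a+b\equiv c+d\ (\mathrm{mod}\ n)}\Pi_{ac}\,z_az_b\overline{z}_c\overline{z}_d.
\end{equation*}
Consider a segment $p=\sum_{a\in I}z_az_{a'}$, where $a'\coloneqq s-a$. For $a,c\in I$, the coefficient of $z_az_{a'}\overline{z}_c\overline{z}_{c'}$ in $H_2$ is
\begin{equation*}
h_{ac}\coloneqq\tfrac12\left(\Pi_{ac}+\Pi_{ac'}+\Pi_{a'c}+\Pi_{a'c'}\right).
\end{equation*}
This monomial is reduced when $a\ne c$. So \eqref{eq:y} yields
\begin{equation}\label{eq:pnorm}
\|p\|_{\y}^2=|I|-\frac{1}{1+2\varepsilon}\sum_{a,c\in I,\,a\ne c}h_{ac}.
\end{equation}

Let $v\in\R^n$ be the indicator vector of the disjoint union of $I$ and $s-I$. Then
\begin{equation*}
\sum_{a,c\in I}h_{ac}=\tfrac12v^{\intercal}\Pi v=|I|-\tfrac12\|v-\Pi v\|^2.
\end{equation*}
For $0<|m|\le n/2$, the sum of $\omega^{ma}$ over an interval has modulus at most $1/|\sin(\pi m/n)|\le n/(2|m|)$. Thus $|\sum_av_a\omega^{ma}|\le n/|m|$, and Parseval's identity gives
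\begin{equation*}
\|v-\Pi v\|^2\le\frac2n\sum_{m>\ell}\frac{n^2}{m^2}\le\frac{2n}{\ell}.
\end{equation*}
In addition, $h_{aa}\le2\Lambda/n$ and $|I|\le n/2$. It follows that the sum in \eqref{eq:pnorm} is at least $|I|-n/\ell-\Lambda$. By \eqref{eq:ell},
\begin{equation*}
\|p\|_{\y}^2\le\varepsilon n+\frac n\ell+\Lambda\le(99+125+1)\,r\sqrt n.\qedhere
\end{equation*}
\end{proof}

The main theorem now follows.

\begin{theorem}\label{thm:main}
For all $n\ge4$ and $r\ge2$, the bound of order $r$ for \eqref{pcd} satisfies
\begin{equation*}
5-\frac{n^2}{2}=\eta_2\le\eta_r\le-\frac{n^2}{2}+1000\,rn^{3/2}.
\end{equation*}
In particular, $\eta_r=-(\frac12+o(1))n^2$ whenever $r=o(\sqrt n)$, and $\eta_r\ge0$ implies $r\ge\sqrt n/2000$.
\end{theorem}
\begin{proof}
The lower bound follows from Proposition \ref{prop:ends}, as $\eta_r$ is nondecreasing in $r$. For the upper bound, take $\y$ from Proposition \ref{prop:segment}. Each $c_s$ is twice a segment, plus the monomial $z_{s/2}^2$ if $s$ is even. By the triangle inequality,
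\begin{equation}\label{eq:cnorm}
\|c_s\|_{\y}^2\le\left(30\,(r\sqrt n)^{1/2}+1\right)^2\le961\,r\sqrt n.
\end{equation}
There are $2n-1$ values of $s$, so \eqref{eq:energy} gives $L_{\y}(E)\le-n^2/2+961\,rn^{3/2}$.
\end{proof}

For $r\ge\sqrt n/2000$, the matrix $\M_r(\y)$ has $\binom{n+r}{r}=\exp(\Omega(\sqrt n\log n))$ rows. The second-order moment-SOS relaxation has $\binom{2n+2}{2}$ rows, and its value lies in $[0,E_{\min}]$. We have not optimized the constant $1000$, and the upper bound in Theorem \ref{thm:main} says nothing at the small lengths tabulated in \cite{wm}.

\begin{remark}
The upper bound also holds for any sparse variant of \eqref{mom} that requires only certain principal submatrices of $\M_r(\y)$ to be PSD. It holds as well for the first strengthened hierarchy of \cite{wang} with normal order less than $r$, since under unit-norm constraints that relaxation has the same value as \eqref{mom} \cite[Proposition 3.6]{wang}. On the other hand, one additional PSD block indexed by the monomials $z_a\overline{z}_b$ restores the bound $E\ge0$.
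\end{remark}

\section{Application to finite alphabets and code sets}
In practice the entries of a code are often restricted to the $q$th roots of unity \cite{deng}. The corresponding relaxation is \eqref{mom} with the additional constraints
\begin{equation}\label{eq:modq}
y_{\be,\ga}=y_{\be',\ga'}\quad\text{whenever}\quad\be-\ga\equiv\be'-\ga'\pmod q.
\end{equation}
We denote its value for the objective $E$ by $\eta_r^{(q)}$.

\begin{corollary}\label{cor:q}
Let $q\ge2$. If $2\le r\le q-5$, then $5-n^2/2\le\eta_r^{(q)}\le-n^2/2+1000\,rn^{3/2}$. If $r\ge q$, then $\eta_r^{(q)}\ge0$. Consequently, for $q\le\sqrt n/2000$, the least order $r\ge2$ with $\eta_r^{(q)}\ge0$ lies between $q-4$ and $q$.
\end{corollary}
\begin{proof}
Clearly $\eta_r^{(q)}\ge\eta_r$. Let $r\le q-5$, and take $\y$ from Proposition \ref{prop:segment}. Suppose $\be-\ga\equiv\be'-\ga'\pmod q$ and $y_{\be,\ga}\ne0$. By item (2) of that proposition, the two differences differ by at most $r+4<q$ in each entry, so they are equal. Hence $\y$ satisfies \eqref{eq:modq}, and the proof of Theorem \ref{thm:main} gives the upper bound.

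If $r\ge q$, then \eqref{eq:modq} gives $L_{\y}(|A(j)|^2)=\|\sum_az_az_{a+j}^{q-1}\|_{\y}^2\ge0$ for every feasible $\y$.
\end{proof}

The hierarchy also misses lower bounds that are positive and of order $n^2$. Let $n=Km$, and split $\z$ into $K$ codes of length $m$ with generating polynomials $P_i(t)\coloneqq\sum_{a=1}^mz_{(i-1)m+a}t^a$. The total energy of all autocorrelation sidelobes and all cross-correlations is
\begin{equation*}
W\coloneqq\sum_{i,i'=1}^K\left\|P_i\overline{P}_{i'}\right\|_2^2-Km^2,
\end{equation*}
where $\|\cdot\|_2$ is the $L^2$ norm for the normalized measure on $|t|=1$. The double sum equals $\|\sum_i|P_i|^2\|_2^2$, and on $\T^n$ the constant Fourier coefficient of $\sum_i|P_i|^2$ is $Km$. Parseval's identity therefore gives the Welch bound $W\ge K(K-1)m^2$ \cite{welch}, and this proof is a second-order SOS certificate.

\begin{corollary}\label{cor:welch}
For all $r\ge2$, one has $-Km^2\le\eta_r(W)\le-Km^2+2000\,K^{5/2}rm^{3/2}$. In particular, if $K$ is fixed and $r=o(\sqrt m)$, then $\eta_r(W)=-(K+o(1))m^2$.
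\end{corollary}
\begin{proof}
We have $\|P_i\overline{P}_{i'}\|_2=\|P_iP_{i'}\|_2$. Hence $W+Km^2$ is the sum of the squared moduli of the $K^2(2m-1)$ coefficients of the products $P_iP_{i'}$, which proves the lower bound. For $i\ne i'$, each coefficient is a segment. For $i=i'$, it is twice a segment plus at most one monomial. So every coefficient obeys the estimate \eqref{eq:cnorm}, and summing gives the upper bound.
\end{proof}

\section{Conclusions}
We have shown that the moment-HSOS hierarchy, although efficient for short polyphase codes, stays at its second-order value to leading order for all $r=o(\sqrt n)$. One topic for future research is the peak sidelobe formulation of \cite{wm}, for which localizing matrices have to be controlled as well. Another is the least order at which $\eta_r\ge0$. Our construction stops at $r\approx\sqrt n$ because, among $r$ particles placed at random on $\Z_n$, coincidences then become typical. We suspect that the true threshold is linear in $n$, but we have no proof. The example below shows that it is linear when only one frequency enters the objective.

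\begin{example}
Let $S\coloneqq z_1+\cdots+z_n$ and $f\coloneqq(|S|^2-n)^2$. The minimum of $f$ over $\T^n$ is $0$, and the second-order moment-SOS relaxation is exact. On $\T^n$, the product $z_1\cdots z_n(|S|^2-n)$ agrees with a polynomial in $\C[\z]$ of degree $n$, so $\eta_n(f)=0$. We claim that there is an absolute constant $c$ with
\begin{equation}\label{eq:linear}
-n^2\le\eta_r(f)+2n\max_{\y}\left(\|S\|_{\y}^2-n\right)\qquad\text{and}\qquad\eta_r(f)\le-n^2+c\,rn
\end{equation}
for all $r\ge2$, where the maximum is over the feasible points of \eqref{mom}. The second inequality shows that the least exact order is $\Theta(n)$.

The first inequality follows from $f=|S^2|^2-2n|S|^2+n^2$. For the second, take
\begin{equation*}
H=1-\tfrac12x_0^2+x_0^3+\tfrac14x_0^4.
\end{equation*}
As in \eqref{eq:square}, we have $H[\al]=(1-\binom{\alpha_0}{2})^2$. For $r\le n$ and $\al\in\N^n_r$, \eqref{eq:N} gives $(\Delta H^+)[\al]=O((1+\alpha_0^3)r/n)$, and $1+\alpha_0^3=O(1+H[\al])$. Thus there is an absolute constant $c_0\ge1$ such that \eqref{eq:count} holds with $d=4$ and $\tau=c_0r/n$, provided that $\tau\le1$. If $\tau>1$, the claim already follows from $\eta_r(f)\le0$.

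Let $\y$ be given by Theorem \ref{thm:transfer}. Since $H$ has no linear term, $\|S\|_{\y}^2=n$. Since $\frac12x_0^2=|S^2|^2/(2n^2)$, all entries of $\M_2(\y)$ off the diagonal are nonpositive, and $L_{\y}(z_az_b\overline{z}_c\overline{z}_d)=-2/((1+\tau)n^2)$ for distinct indices $a,b,c,d$. Therefore
\begin{equation*}
\|S^2\|_{\y}^2\le2n^2-\frac{8}{(1+\tau)n^2}\binom n2\binom{n-2}{2}\le2\tau n^2+12n.
\end{equation*}
It follows that $L_{\y}(f)\le-n^2+2c_0rn+12n$, which proves \eqref{eq:linear} with $c=2c_0+6$.
\end{example}

\end{document}
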